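# On the impossibility of non-trivial deterministic classification under approximate fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinzón, Palamidessi, Piantanida and Valencia showed that equal-opportunity (EO) can leave no classifier more accurate than a constant. Their theorem needs EO to hold exactly, since a randomized classifier escapes it under any positive tolerance. We determine how much tolerance the impossibility withstands when decisions must be deterministic.

Suppose that there are $k$ groups, that one input changes a true positive rate by at most $\delta$ and improves the best constant classifier by at most $\eta$, and that a randomized EO classifier beats that constant by $\Gamma$. We prove that the worst-case tolerance needed for deterministic non-trivial accuracy is
$$(2+o(1))\,\delta\,(\eta/\Gamma)^{1/(k-1)}\qquad\text{as }\eta/\Gamma\to0 .$$
The lower bound comes from explicit sources with equal base rates, on which randomized EO classifiers are almost perfectly accurate. We also determine how accuracy returns above this threshold. For two groups and fine inputs, a tolerance $\theta\delta$ with $\theta<1/2$ guarantees exactly the fraction $\theta/(1-\theta)$ of $\Gamma$. For equal-odds, the exponent $1/(k-1)$ becomes $1/(2k-2)$.

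## I. Introduction

Beating the best constant prediction is the least that one can ask of a classifier. Pinzón et al. [1] proved that equal-opportunity [3] can make even this impossible. They also showed that the difficulty disappears when each group has some inputs where the label 1 is more likely and others where the label 0 is more likely.

Both results have a limitation. The impossibility concerns exact EO, whereas applications allow a tolerance. The positive result uses a randomized classifier, whereas many applications must treat identical inputs identically.

These limitations are connected. A randomized classifier can meet any positive tolerance by following the Bayes classifier with small probability and the best constant otherwise, and it remains non-trivial. A deterministic classifier has no such option. For instance, suppose that the qualified applicants of one group are spread evenly over ten score bins, and those of another group over nine. Then every non-constant deterministic rule violates EO by at least $1/90$, however informative the score is.

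If no input holds more than a fraction $\delta$ of the qualified members of its group, rounding a randomized classifier needs a tolerance of at most $\delta$. We study the range below $\delta$, where the problem becomes one of simultaneous Diophantine approximation. We obtain four results.

1. We extend the impossibility to a positive tolerance of order $\delta^{k/(k-1)}$ for deterministic classifiers (Theorem 1). Every source with continuously distributed scores has arbitrarily fine discretizations with this behavior (Corollary 1).
2. We find the fraction of the randomized advantage that a tolerance $\theta\delta$ guarantees (Theorem 2).
   - For two groups it is $\theta/(1-\theta)$.
   - For $k$ groups it is asymptotic to $2(k-1)(\theta/2)^{k-1}$ as $\theta\to0$.
3. We give a sufficient condition for deterministic non-trivial accuracy that matches Theorem 1 for every $k$, including the leading constant (Theorem 3).
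4. We find the corresponding exponent for equal-odds (Theorem 4). With two groups, the critical tolerance grows from order $\delta^2$ to order $\delta^{3/2}$.

## II. Related works

The closest work is [1]. Its journal version [2] characterizes the sources on which exact EO and non-trivial accuracy are compatible for randomized classifiers. The earlier impossibility theorems of Cummings et al. [4] and Agarwal [5] assume differential privacy, and the latter covers approximate EO. Our impossibility also covers approximate EO. It assumes determinism instead of privacy, and it occurs on sources that are compatible in the sense of [1, 2].

On atomless sources, randomization can be removed at no cost [6]. With atoms, Agarwal and Deshpande [7] show that it can improve accuracy under exact fairness. Cotter et al. [8] bound, in terms of the atoms, how well a deterministic classifier can reproduce the rates of a given randomized one. Atoms are also the main obstacle in the derandomization of multicalibration by Noarov and Roth [9].

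Reproducing given rates can require an error comparable to one atom. In our problem the rates only have to agree with each other, and this permits a polynomially smaller error. We know of no earlier determination of the exponent or the constant.

Several of our tools are classical. Applying the pigeonhole principle to bounded partial sums is the standard way to find subsequences with exactly equal integer sums [10, 11], and it is combined with the Steinitz lemma in [12]. Lemma 1 uses Freudenthal's triangulation of the cube, and Lemma 2 is a volume argument in the style of Minkowski. Lemma 3 is an explicit instance of the idea that the lattice orthogonal to an integer vector can be given almost any shape; see [13].

## III. Preliminaries

We follow the model of [1], with any fixed number $k\ge2$ of groups. Implicit constants may depend on $k$. Table I lists the main quantities.

| Symbol | Meaning |
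|---|---|
| $u_i,\ \delta$ | Weight of input $i$, and largest weight |
| $g_i,\ \eta$ | Gain of input $i$, and largest gain |
| $\Gamma$ | Best advantage of a predictor satisfying exact EO |
| $H(\varepsilon)$ | Best advantage of a deterministic classifier with tolerance $\varepsilon$ |
| $\varepsilon^*$ | Least tolerance with $H(\varepsilon)>0$ |

*Table I. Main quantities.*

### Data source

A source consists of features $X$, a group $A\in\{0,\dots,k-1\}$ and a label $Y\in\{0,1\}$, with $\mathbb P(Y=1,A=a)>0$ for each $a$. Except in Corollary 1, there are finitely many *inputs* $i=(x,a)$. Input $i$ has probability $\pi_i$ and soft label $q_i=\mathbb P(Y=1\mid X=x,A=a)$, and we write $Q=\mathbb E[Y\mid X,A]$. The *weight* of $i$ is
$$u_i=\mathbb P(X=x\mid Y=1,A=a).$$
The weights in each group sum to 1. Let $\delta=\max_i u_i$.

### Classifiers and predictors

A *predictor* outputs 1 on input $i$ with some probability $\hat q_i$. It is a *deterministic classifier* if every $\hat q_i$ is 0 or 1.

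The *baseline* is the constant 0 if $\mathbb P(Y=1)\le1/2$, and the constant 1 otherwise. We describe a predictor by the vector $f$, where $f_i$ is its probability of disagreeing with the baseline on $i$. A deterministic classifier is then a set of inputs.

### Evaluation metrics

The baseline has the trivial accuracy $\tau=\max_y\mathbb P(Y=y)$. The *advantage* of a predictor is its accuracy minus $\tau$, and the predictor is *non-trivial* if this is positive.

The *gain* of input $i$ is $g_i=\pi_i(2q_i-1)$ for the baseline 0, and $g_i=\pi_i(1-2q_i)$ for the baseline 1. The advantage of $f$ equals $\sum_i f_ig_i$. Let $\eta=\max_i g_i$. We always have $|g_i|\le\pi_i$. For the baseline 0 we also have $g_i\le\pi_iq_i\le u_i$, and so $\eta\le\delta$.

The *opportunity-difference* is the largest difference between the true positive rates of two groups. For either baseline it equals
$$\operatorname{oppDiff}(f)=\max_a w_a(f)-\min_a w_a(f),\qquad w_a(f)=\sum_{i\text{ in group }a}f_iu_i .$$

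Let $\Gamma$ be the largest advantage of a predictor with $\operatorname{oppDiff}=0$. We assume $\Gamma>0$, so the impossibility of [1] does not apply. Let $H(\varepsilon)\ge0$ be the largest advantage of a deterministic classifier with $\operatorname{oppDiff}\le\varepsilon$. The *critical tolerance* $\varepsilon^*$ is the least $\varepsilon$ with $H(\varepsilon)>0$.

**Fact 1** (see [3, 7]). *The value $\Gamma$ is attained by a predictor $f$ with at most one fractional coordinate in each group. If $t$ is the common value of the $w_a(f)$, then $F=\{i:f_i=1\}$ has total gain at least $\Gamma-k\eta$, and its weight in each group lies in $[t-\delta,t]$.*

Indeed, once $t$ is fixed, each group solves a linear program over a box with one equality constraint. This gives the rounding bound $H(\delta)\ge\Gamma-k\eta$.

## IV. The space of opportunity-differences

Adding the same number to all rates does not affect fairness. We therefore work in the $(k-1)$-dimensional space
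$$V=\mathbb R^k/\mathbb R(1,\dots,1),\qquad \|x\|=\max_a x_a-\min_a x_a .$$
Thus $\operatorname{oppDiff}(f)=\|w(f)\|$. The unit ball $K$ is the image of $[0,1]^k$. It is a segment for two groups and a hexagon for three. The image of $\mathbb Z^k$ is a lattice $\Lambda$, whose non-zero points have norm at least 1.

**Fact 2.** *If $x\in\mathbb R^k$ has a zero coordinate, then $|x_a|\le\|x\|$ for all $a$, and multiplying the coordinates by numbers in $[0,1]$ does not increase $\|x\|$.*

The next two lemmas supply the constants in our positive results. They are proved in the supplementary material.

**Lemma 1** (Covering). *For each integer $R\ge1$, the ball $K$ can be covered by at most $(R+1)^{k-1}-(k-1)$ sets of diameter at most $2/R$.*

Define
$$\psi_2(\theta)=\frac{\theta}{1-\theta}\quad(0<\theta<\tfrac12),\qquad \psi_k(\theta)=2(k-1)\Big(\frac\theta2\Big)^{k-1}\quad(k\ge3,\ 0<\theta\le\tfrac14).$$

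**Lemma 2** (Late return). *For $\theta$ in these ranges and every $E\in V$, there is $\lambda\in[\psi_k(\theta),1]$ such that $\lambda E$ is within distance $\theta$ of $\Lambda$.*

## V. Approximate impossibility result

Suppose that group $a$ has $n_a$ inputs of equal weight. A deterministic classifier then has rates $j_a/n_a$ with $j_a$ an integer. We choose nearly equal denominators for which these fractions stay far apart.

For an integer $T\ge1$, put $L=kT$, $d_0=0$, $d_{a+1}=Ld_a+1$, and
$$n_a=1+T(d_0+\dots+d_{k-1})-d_a\qquad(0\le a<k).\tag{1}$$
Then $n_0>\dots>n_{k-1}\ge1$ and $n_0-n_1=1$. As $T\to\infty$,
$$n_a=(1+O(1/L))\,L^{k-1}/k.\tag{2}$$

**Lemma 3.** *Let $0\le j_a\le n_a$ be integers with*
$$\max_a\frac{j_a}{n_a}-\min_a\frac{j_a}{n_a}<\frac{2}{(L+1)n_0}.$$
*Then $j=0$ or $j=n$.*

*Proof.* Write $\Sigma(j)=\sum_a j_a$, and consider the linear forms
$$y_a(j)=Lj_a-j_{a+1}\quad(a\le k-2),\qquad y_{k-1}(j)=Lj_{k-1}+j_1+\dots+j_{k-1}.$$
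Their sum is $kT\,\Sigma(j)$. By (1), $T\Sigma(n)=(L-1)n_0+1$. Since $n_a=n_0-d_a$, we get $y_a(n)=T\Sigma(n)$ for $a\le k-2$. The formula for the sum gives the same value for $a=k-1$.

*Part 1. The integers $y_a(j)$ are equal.* We write each difference $y_a-y_b$ as $U-W$, where $U$ and $W$ have non-negative coefficients.

- For $a,b\le k-2$, take $W(j)=Lj_b+j_{a+1}$.
- For $a=k-1$ and $b\le k-2$, take $W(j)=Lj_b$.

In both cases $U(n)=W(n)\le(L+1)n_0$. Let $t_-$ and $t_+$ be the smallest and largest of the fractions $j_a/n_a$. Both $U(j)$ and $W(j)$ lie in $[t_-W(n),\,t_+W(n)]$, an interval of length less than 2.

Hence the $k$ integers $y_a(j)$ differ pairwise by at most 1. Their sum is divisible by $k$, so they all equal $T\Sigma(j)$.

*Part 2. The vector $j$ is a multiple of $n$.* The vector $z=j-(j_0-j_1)n$ satisfies $z_0=z_1$ and
$$z_{a+1}=Lz_a-T\Sigma(z)\qquad(a\le k-2).$$
By induction all its coordinates are equal. Then $z_1=(L-kT)z_0=0$, so $z=0$. Since $0\le j_a\le n_a$, the integer $j_0-j_1$ is 0 or 1. ∎

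**Theorem 1** (Impossibility). *For every $k\ge2$ there is a sequence of sources with the following properties.*

1. *The groups are equally likely and have base rate $1/2$. Each has inputs with $q_i>1/2$ and inputs with $q_i<1/2$.*
2. *Both $\delta$ and $\max_i\pi_i$ tend to 0.*
3. *The best accuracy of a predictor satisfying exact EO tends to 1.*
4. *Every non-constant deterministic classifier has opportunity-difference at least*
$$(2-o(1))\,\delta\Big(\frac\eta\Gamma\Big)^{1/(k-1)}=(2-o(1))\,k^{-1/(k-1)}\,\delta^{k/(k-1)}.$$

*Below this tolerance, every deterministic classifier therefore has accuracy $1/2$.*

*Proof.* Take $n$ from (1) with $T$ large, and let $b=\lceil\sqrt{n_0}\rceil$. Let $(A,Y)$ be uniform. Given $A=a$, let $X$ be uniform on $\{1,\dots,n_a\}$ if $Y=1$, and uniform on $\{1,\dots,b\}$ if $Y=0$.

The soft label is 1 for $x>b$, and it is $b/(b+n_a)<1/2$ for $x\le b$. Also $\delta=1/n_{k-1}$ and $\eta=\delta/(2k)$. Properties 1 and 2 follow.

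By accepting only inputs with $x>b$, each with a suitable probability, every group reaches the true positive rate $1-b\delta$ with no false positives. This proves property 3 and shows that $\Gamma\to1/2$.

By Lemma 3, a non-constant deterministic classifier has opportunity-difference at least $2/((L+1)n_0)$. By (2), this is $(2-o(1))\delta/L$, while $\eta/\Gamma\sim\delta/k\sim L^{-(k-1)}$. ∎

For two groups, property 1 includes the sufficiency condition of [1]. Thus that condition fails to protect deterministic classifiers, even with a positive tolerance.

Lemma 3 involves only the weights, so the same obstruction can be produced by discretizing other sources.

**Corollary 1.** *Consider any source in which $Q$ has no atoms given $Y=1,A=a$, for each $a$. For arbitrarily small $\delta$, one can replace $X$ by a group-dependent binning of $Q$, with largest weight $\delta$, so that:*

1. *$\Gamma$ decreases by at most $\delta$;*
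2. *every non-constant deterministic classifier has opportunity-difference at least $(2-o(1))k^{-1/(k-1)}\delta^{k/(k-1)}$.*

*Proof.* In group $a$, cut $[0,1]$ into $n_a$ intervals that are equally likely given $Y=1,A=a$. The second claim follows from Lemma 3 and (2).

For the first claim, take an EO predictor with true positive rate $t$ on the original source. By the Neyman–Pearson lemma, we may assume that it thresholds $Q$ in each group. Accept bins from the top, randomizing on the last one, until the rate is $\max(t-\delta,0)$. The bins used lie inside the original acceptance region. Hence no false positives are added, and the accuracy falls by at most $\delta$. ∎

**Example 1.** For $k=3$ and $T=2$, formula (1) gives $n=(17,16,10)$. Use the source of Theorem 1 with $b=1$. A randomized classifier satisfies exact EO with accuracy $0.95$. Every deterministic classifier with opportunity-difference below $2/119\approx0.0168$ has accuracy $0.5$.

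## VI. Probabilistic vs deterministic classifiers

A tolerance $\delta$ recovers almost all of $\Gamma$, and the tolerance in Theorem 1 may recover none of it. To describe the range between them, define the *guaranteed fraction*
$$\varphi_k(\theta)=\inf\ \liminf\ \frac{H(\theta\delta)}{\Gamma}.$$
The infimum is over all sequences of $k$-group sources with $\delta,\eta\to0$ and $\Gamma$ bounded away from 0.

**Theorem 2** (Guaranteed fraction).

1. *For $0<\theta<1/2$, we have $\varphi_2(\theta)=\theta/(1-\theta)$.*
2. *For $k\ge3$ and $0<\theta\le1/4$, we have $\varphi_k(\theta)\ge2(k-1)(\theta/2)^{k-1}$. As $\theta\to0$,*
$$\varphi_k(\theta)=(1+O(\theta))\cdot2(k-1)(\theta/2)^{k-1}.$$

*Proof.* See the supplementary material. The idea is to divide the set $F$ of Fact 1 into many nearly identical bundles, and to reserve a few nearly identical packets of inputs in each group. Adding bundles moves the rates along a line in $V$, and adding packets moves them along a lattice. Lemma 2 finds a late point at which the line is near the lattice. Conversely, every segment that avoids the non-zero lattice points can be realized by sources, and Lemma 3 supplies long segments of this kind. ∎

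For small $\theta$, the guaranteed fractions for two, three and four groups are about $\theta$, $\theta^2$ and $\frac34\theta^3$.

## VII. Sufficiency condition

We now show that neither the exponent nor the constant of Theorem 1 can be improved. The proof splits almost all of $F$ into a small number of nearly fair sets and keeps the best one.

**Lemma 4.** *Let $p_s=p_0+v_1+\dots+v_s$ for $0\le s\le m$ be points of a normed space. Suppose that they are covered by $N$ sets of diameter at most $\varepsilon$. Then $\{1,\dots,m\}$ splits into at most $N-1$ single indices and at most $N$ possibly empty intervals $J$, each with $\|\sum_{s\in J}v_s\|\le\varepsilon$.*

*Proof.* Color each index $s\in\{0,\dots,m\}$ by one covering set that contains $p_s$. Start at $s=0$, and let $s'$ be the last index with the same color as $s$. Output the interval $\{s+1,\dots,s'\}$, whose sum is $p_{s'}-p_s$. If $s'<m$, output the single index $s'+1$ and restart from $s=s'+1$. No color is used twice. ∎

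**Theorem 3** (Sufficiency condition). *For every finite source and every integer $R\ge1$,*
$$H\Big(\frac{2\delta}{R}\Big)\ \ge\ \frac{\Gamma}{(R+1)^{k-1}}-\eta .$$
*Consequently, if $\Gamma/\eta>2^{k-1}$, then*
$$\varepsilon^*\le\frac{2\delta}{(\Gamma/\eta)^{1/(k-1)}-2}.$$

*Proof.* Take $f$, $t$ and $F$ from Fact 1.

*Part 1. Ordering the inputs.* Keep a running total for each group. Start it at $f_iu_i$ if the group has a fractional input $i$, and at 0 otherwise. Then add the weights of the inputs of $F$ one at a time. At each step, use a group with the smallest total among those that still have inputs.

An exhausted group has total $t$, and no total exceeds $t$. So each step adds at most $\delta$ to a smallest coordinate. The vector of totals starts in $\delta K$, and it therefore stays in $\delta K$.

*Part 2. Choosing the classifier.* Let $N_*=(R+1)^{k-1}$. By Lemmas 1 and 4, we can remove at most $N_*-k$ inputs from $F$ and split the rest into at most $N_*$ sets, each with opportunity-difference at most $2\delta/R$. Their total gain is at least
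$$\Gamma-k\eta-(N_*-k)\eta=\Gamma-N_*\eta .$$
If this is positive, one of the sets has gain at least $\Gamma/N_*-\eta$. Otherwise the baseline already satisfies the bound.

For the last claim, put $\mu=(\Gamma/\eta)^{1/(k-1)}>2$ and $R=\lceil\mu\rceil-2$. Then $R\ge\max(1,\mu-2)$ and $R+1<\mu$, so $H(2\delta/R)>0$. ∎

Theorem 3 would be false for classifiers that use one threshold per group. Suppose that two groups have weights $(\delta,\dots,\delta)$ and $(\delta/2,\delta,\dots,\delta,\delta/2)$, listed by decreasing soft label. Every non-constant threshold rule then has opportunity-difference at least $\delta/2$.

We turn to equal-odds, which also equalizes false positive rates. Let $\bar\delta$ be the largest value of $\mathbb P(X=x\mid Y=y,A=a)$ over all $x,y,a$, assuming that both labels occur in each group. Define $\bar\Gamma$ and $\bar\varepsilon^*$ like $\Gamma$ and $\varepsilon^*$, with the constraint imposed on both rates.

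**Theorem 4** (Equal-odds). *Let $r=2k-2$. Every finite source with $\bar\Gamma/\eta>2^r$ satisfies*
$$\bar\varepsilon^*\le\frac{8r\bar\delta}{(\bar\Gamma/\eta)^{1/r}-2}.$$
*Conversely, there are sources with $\bar\Gamma\ge1/8$, $\eta\le\bar\delta$ and $\bar\delta$ arbitrarily small, for which $\bar\varepsilon^*\ge\bar\delta^{\,1+1/r}/17$.*

*Proof.* See the supplementary material. ∎

## VIII. Conclusion and future work

For deterministic classifiers, the impossibility of Pinzón et al. extends to approximate EO. Theorems 1 and 3 show that it extends up to the tolerance $(2+o(1))\delta(\eta/\Gamma)^{1/(k-1)}$ and no further. Theorem 2 measures the accuracy that is guaranteed at larger tolerances.

These are worst-case statements about known distributions, and a particular source may need much less tolerance. We have not determined the leading constant for equal-odds, or the exact value of $\varphi_k(\theta)$ at a fixed $\theta$ when $k\ge3$.

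## Supplementary Material

### A. The space of opportunity-differences

**Proof of Lemma 1.** We cover $RK$ by translates of $K$ and then rescale.

A point of $RK$ has a representative $x=z+y$ with $z\in\{0,\dots,R-1\}^k$ and $y\in[0,1]^k$. For $0\le s<k$, obtain $z^{(s)}$ from $z$ by adding 1 in the $s$ coordinates where $y$ is largest. Then $z^{(s)}\in\{0,\dots,R\}^k$ and $\|x-z^{(s)}\|\le1$. The coordinate sums of these $k$ points take every residue modulo $k$.

This residue is well defined on $\Lambda$, and $\{0,\dots,R\}^k$ has $(R+1)^k-R^k$ distinct images in $\Lambda$. Use the images with the least frequent residue as centers. The corresponding translates of $K$ cover $RK$. By convexity, their number $N$ satisfies
$$N\le\frac{(R+1)^k-R^k}{k}=\int_R^{R+1}s^{k-1}\,ds\le\frac{(R+1)^{k-1}+R^{k-1}}2 .$$
Hence $(R+1)^{k-1}-N\ge(2^{k-1}-1)/2>k-2$. The left side is an integer, so it is at least $k-1$. ∎

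**Proof of Lemma 2.** For $k=2$, identify $V$ with $\mathbb R$ and $\Lambda$ with $\mathbb Z$, and assume $E\ge0$. If $E$ is within $\theta$ of an integer, take $\lambda=1$. Otherwise $z+\theta<E<z+1-\theta$ for an integer $z\ge0$. Take
$$\lambda=\frac{z+\theta}E\ge\frac{z+\theta}{z+1-\theta}\ge\frac\theta{1-\theta}.$$

Now let $k\ge3$ and $\sigma=(k-1)(\theta/2)^{k-2}$. Then $\sigma\le1$ and $\psi_k(\theta)=\theta\sigma$. We may assume $\ell=\|E\|>\theta$. Put $y=E/\ell$, and let $x$ be the largest $s\in[0,\ell]$ with $sy\in\Lambda+\theta K$. Clearly $x\ge\theta$. We must prove $x/\ell\ge\theta\sigma$.

Normalize volume so that the torus $V/\Lambda$ has volume 1. For an interval $J$, consider the tube $Jy+(\theta/2)K$. It is a translate of the zonotope generated by $|J|y$ and the $k$ coordinate vectors scaled by $\theta/2$. The volume of a zonotope in $V$ is the sum of the absolute determinants of all sets of $k-1$ generators [15]. Keeping only the sets that contain $|J|y$, the tube has volume at least
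$$|J|(\theta/2)^{k-2}\sum_{a<b}|y_a-y_b|\ \ge\ \sigma|J|.$$
For the last inequality, the pair of extreme coordinates contributes 1. Each other coordinate contributes 1 through its two pairs with the extremes.

*Case 1: $x<1-\theta$.* Suppose that two points of the tube over $[0,\ell]$ differ by a non-zero lattice vector. Then $sy$ is within $\theta$ of a non-zero lattice vector for some $s\in[0,\ell]$. This forces $s\ge1-\theta>x$, a contradiction. So the tube embeds in the torus, and $\sigma\ell\le1$. Hence $x/\ell\ge\theta\sigma$.

*Case 2: $x\ge1-\theta\ge3/4$.* Consider the intervals $[2xi,\,2xi+2/3]$ that lie in $[0,\ell]$, for integers $i\ge0$. Their number $m$ is at least $\ell/(2x)-1/2$.

Each of their tubes has diameter at most $2/3+\theta<1$, so it embeds in the torus. Points of different intervals are more than $x$ apart, so the maximality of $x$ makes the images of different tubes disjoint. Thus $2m\sigma/3\le1$, and
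$$\frac\ell x\le2m+1\le\frac3\sigma+1\le\frac4\sigma\le\frac1{\theta\sigma}.\qquad∎$$

### B. The guaranteed fraction

The following lemma turns a segment that avoids the lattice into a sequence of sources.

**Lemma 5.** *Let $E\in\mathbb R^k$ be non-zero with $\min_aE_a=0$. Suppose that $\|z-\lambda E\|>\theta$ for all $z\in\Lambda\setminus\{0\}$ and $\lambda\in[0,1]$. Then $\varphi_k(\theta)\le\theta/\|E\|$.*

*Proof.* Let $b=\lceil1+\|E\|\rceil$ and $p=1/(kb+1)$. For a large integer $m$, put $\delta=1/(m+1)$. Group $a$ has $\mathbb P(Y=1,A=a)=p/k$ and two kinds of inputs.

- There are $m$ *good* inputs, each with soft label 1 and weight $\delta(1-E_a/m)$.
- There are $b$ *bad* inputs, each with weight $\delta(1+E_a)/b$. Each occurs together with $Y=0$ with probability $p$.

The weights of each group sum to 1, and the largest weight is $\delta$. The baseline is 0, so $\eta\le\delta$. Accepting only good inputs shows that $\Gamma\to p$.

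A deterministic classifier that accepts a bad input has advantage at most $p-p=0$. Consider one that accepts $j_a$ good inputs of group $a$ and no bad input, with opportunity-difference at most $\theta\delta$. Then
$$\big\|\big(j_a-j_aE_a/m\big)_a\big\|\le\theta .$$
It follows that $\|j\|\le\theta+\|E\|$. With $\lambda=j_0/m$, we get $\|j-\lambda E\|\le\theta+O(1/m)$.

By compactness, the segment $[0,1]E$ is at distance strictly more than $\theta$ from $\Lambda\setminus\{0\}$. So for large $m$ all the $j_a$ are equal. The displayed inequality becomes $\lambda\|E\|\le\theta$, and the advantage is at most $p\lambda\le p\theta/\|E\|$. ∎

**Proof of Theorem 2.** Part 1 gives the upper bounds. Parts 2 to 4 prove $\varphi_k\ge\psi_k$.

*Part 1. Upper bounds.* For $k=2$, apply Lemma 5 to $E=(0,\beta)$ and let $\beta$ increase to $1-\theta$.

For $k\ge3$, let $n_0,\dots,n_{k-2}$ be the numbers (1) for $k-1$ groups, so that now $L=(k-1)T$. By (2), for small $\theta$ we can choose $L=2/\theta-O(1)$ with
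$$\frac{\theta}{n_{k-2}}<\frac2{(L+1)n_0}.$$

Put $n'=(n_0,\dots,n_{k-2},0)$. Suppose that $\|z-\lambda n'\|\le\theta$ for some $\lambda\in[0,1]$ and $z\in\mathbb Z^k$, normalized so that $z_{k-1}=0$. By Fact 2, we have $0\le z_a\le n_a$ for $a\le k-2$, and the fractions $z_a/n_a$ differ by at most $\theta/n_{k-2}$. Lemma 3 gives $z=0$ or $z=n'$. In the second case $\lambda\ge1-\theta/n_0$.

Therefore Lemma 5 applies to $E=(1-1/n_0)n'$. Its norm is $n_0-1\ge L^{k-2}/(k-1)$, and so
$$\varphi_k(\theta)\le\frac{(k-1)\theta}{L^{k-2}}=(1+O(\theta))\,\psi_k(\theta).$$

*Part 2. Reserved packets.* Take a sequence of sources as in the definition of $\varphi_k$. Fix $\xi\in(0,\theta/5)$ and an integer $M\ge2$, and put
$$C=\lceil M^2/\xi\rceil+M,\qquad B=2M(C+2).$$
From now on, weights are measured in units of $\delta$. Each input weighs at most 1, and each group weighs $1/\delta$.

In each group, start with the single inputs as packets. Merge two packets of weight at most $1/2$ as long as this is possible. At least $1/\delta-1$ packets end with weight in $(1/2,1]$.

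By the pigeonhole principle, some interval of length $\xi/B$ contains the weights of a number of these packets that tends to infinity. Reserve the $B$ least probable of them, and let $c_a\in(1/2,1]$ be the weight of one reserved packet of group $a$.

Any $z\le B$ reserved packets of group $a$ weigh $zc_a$, up to an error of at most $\xi$. The reserved inputs have total probability $o(1)$, so every set of them has gain $o(1)$ in absolute value.

*Part 3. Bundles.* Take $F$ and $t$ from Fact 1, and remove the reserved inputs from $F$. In each group, sort the remaining inputs by weight and cut the list into blocks of $M$. Discard the incomplete block, and every block whose weights differ by more than $\xi/M$. There are at most $M/\xi$ blocks of the second kind, so each group loses at most $C$ inputs.

Deal each remaining block to $M$ bundles, one input per bundle. Give heavier inputs to the bundles that are currently lighter in that group. Adding two oppositely ordered lists of range at most $\xi/M$ gives a list of range at most $\xi/M$. So in each group the bundle weights stay within $\xi/M$ of each other.

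Let $v_a$ be the mean bundle weight in group $a$. Any $j$ bundles weigh $jv_a$ in that group, up to an error of at most $\xi$. Counting what was removed gives
$$t-Bc_a-C-2\le Mv_a\le t.\tag{3}$$
The total gain of the bundles is at least $\Gamma-k(C+1)\eta-o(1)=\Gamma-o(1)$.

*Part 4. Balancing.* Let $a_*$ maximize $v_a$, and put $\alpha_a=(v_{a_*}-v_a)/c_a\ge0$. By (3),
$$M\alpha_a\le B+2(C+2)=B(1+1/M),$$
and hence $(M-1)\alpha_a\le B$.

The pigeonhole principle in the compact torus $V/\Lambda$ gives an integer $1\le p\le D$ and a vector $\beta$ with $\|\beta\|\le\xi$ and $p\alpha-\beta\in\Lambda$. Here $D$ depends only on $k$ and $\xi$.

Apply Lemma 2 to $(M-1)\beta/p$ with tolerance $\theta-5\xi$, obtaining $\lambda$. Put $j=p\lfloor\lambda(M-1)/p\rfloor$. Then
$$\psi_k(\theta-5\xi)(M-1)-D\le j\le M-1,$$
and $\|z-j\alpha\|\le\theta-4\xi$ for some $z\in\mathbb Z^k$ with $z_{a_*}=0$. Since $0\le j\alpha_a\le B$, Fact 2 gives $0\le z_a\le B$.

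Take the $j$ bundles of largest gain, together with $z_a$ reserved packets from each group $a$. Up to an error of at most $2\xi$, this set has weight
$$jv_a+z_ac_a=jv_{a_*}+c_a(z_a-j\alpha_a)$$
in group $a$. By Fact 2, its weights differ between groups by at most $\theta$. Its gain is at least $(j/M)\Gamma-o(1)$. Therefore
$$\liminf\frac{H(\theta\delta)}\Gamma\ge\frac{\psi_k(\theta-5\xi)(M-1)-D}{M}.$$
Let $M\to\infty$, and then $\xi\to0$. ∎

### C. Equal-odds

We use the Steinitz lemma in the following form [14]: finitely many vectors of norm at most 1 in an $r$-dimensional normed space, with sum zero, can be ordered so that every partial sum has norm at most $r$.

**Proof of Theorem 4.**

*Part 1. Upper bound.* Compare the two rates of each group $a\ge1$ with those of group 0. Let $v_i\in\mathbb R^r$ be the effect of accepting input $i$ on these $r$ differences. Then $\|v_i\|_\infty\le\bar\delta$ and $\sum_iv_i=0$. The differences of a predictor $f$ are therefore $\pm\sum_if_iv_i$.

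The linear program defining $\bar\Gamma$ has an optimal vertex $f$, and this vertex has at most $r$ fractional coordinates. Order the vectors $f_iv_i$ by the Steinitz lemma, and then keep only those with $f_i=1$. Their partial sums lie in $[-2r\bar\delta,2r\bar\delta]^r$.

Divide this cube into $R^r$ equal cubes and apply Lemma 4. We obtain at most $R^r$ sets. For each of them, both rates differ between any two groups by at most $8r\bar\delta/R$. Their total gain is at least
$$\bar\Gamma-(r+R^r-1)\eta\ge\bar\Gamma-(R+1)^r\eta .$$
For $R=\lceil(\bar\Gamma/\eta)^{1/r}\rceil-2$ this is positive, so one of the sets is non-trivial.

*Part 2. The sources.* Let $L\ge2$ be an integer and $M=L^r$. Put $m_0=2M$, $e_0=0$, and
$$m_a=2M+L^{a-1},\qquad e_a=L^{k-2+a}\qquad(1\le a<k).$$
The powers of $L$ used here are $L^0,\dots,L^{r-1}$.

Let $(A,Y)$ be uniform. Group $a$ has $m_a$ inputs, of which $M-e_a$ are *marked*. Given $Y=1,A=a$, the inputs are equally likely. Given $Y=0,A=a$, each input has probability $e_a/(m_aM)$, plus $1/M$ if it is marked. Thus $\eta\le\bar\delta\le2/M$.

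The unmarked inputs carry at least half of the weight of each group. Randomizing on them gives the true positive rate $1/2$ and the false positive rate $e_a/(2M)\le1/(2L)$. In each group, mixing with the constant predictor $1/2$ raises the false positive rate to exactly $1/(2L)$. The resulting predictor satisfies equal-odds with accuracy $3/4-1/(4L)$. Hence $\bar\Gamma\ge1/8$.

*Part 3. Lower bound.* Consider a deterministic classifier whose true positive rates $t_a$ and false positive rates $s_a$ meet a tolerance $\varepsilon<1/(6LM)$. The numbers $m_at_a$ and $Ms_a-e_at_a$ are integers. In particular, so are $2Mt_0$ and $Ms_0$. For $a\ge1$, it follows that

- $L^{a-1}t_0$ is within $m_a\varepsilon\le3M\varepsilon$ of an integer;
- $e_at_0$ is within $(M+e_a)\varepsilon\le3M\varepsilon$ of an integer.

Let $\rho_h$ be the distance from $L^ht_0$ to $\mathbb Z$. We have shown that $\rho_h<1/(2L)$ for $0\le h<r$. This implies $\rho_{h+1}=L\rho_h$, and hence $\rho_0<1/(2M)$.

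Since $2Mt_0$ is an integer, $t_0$ is 0 or 1. Since $\varepsilon<1/m_a$, every $t_a$ equals $t_0$. All inputs have positive weight, so the classifier is constant. Therefore
$$\bar\varepsilon^*\ge\frac1{6LM}=\frac{M^{-1-1/r}}6\ge\frac{(\bar\delta/2)^{1+1/r}}6\ge\frac{\bar\delta^{\,1+1/r}}{17}.\qquad∎$$
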